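\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\clip}{\mathrm{clip}}

\title{Jacobian Adaptation in Deep Residual Networks:\\ Generalization Guarantees Beyond the Kernel Regime}
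\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
During training, the leading singular vectors of the Jacobian of a deep network turn towards the labels. Oymak, Fabian, Li and Soltanolkotabi observed this in residual networks and asked for a theory of it that goes beyond the kernel regime. We give such a theory for an arbitrary data distribution. We train all weights of a deep residual network simultaneously by gradient descent, with one step size, an ordinary loss at the output, weight decay, and small Gaussian noise in the hidden state. With polynomial size, sample size and running time, we prove that (i) the low-dimensional information space of the trained Jacobian nearly contains every simple function of the input \emph{and of the network's own prediction}, and (ii) the test residual is nearly orthogonal to all these functions. So the trained network is multicalibrated, and least-squares training learns every regression function that \emph{solves} a simple monotone equation, even when the function itself is far from simple. Examples are single-index models with an unknown monotone link, solutions of unknown strongly convex programs, and exact posterior means in unknown tree Ising models. In explicit examples that defeat every polynomial-size set of fixed features, the share of label energy in the information space rises from $o(1)$ to $1-o(1)$. The proof rests on an approximate conservation law across layers, which holds at every approximate stationary point below the initial loss.
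\end{abstract}

\section{Introduction}
\subsection{Motivation and contributions}
Oymak, Fabian, Li and Soltanolkotabi \cite{OFLS} split the spectrum of a network's Jacobian into an information space and a nuisance space. They bound the test error through the part of the label vector that falls in the nuisance space. Their analysis keeps the Jacobian essentially fixed, while their experiments show that it moves. For a residual network trained by least squares, the relative norm of the projection of the labels on the information space grows from $0.724$ to $0.987$. They leave a proof of this adaptation open, and identify it as a route to guarantees that a fixed kernel cannot give.

Many results now go beyond kernels. They typically assume a special input distribution or train one layer at a time (see Section \ref{sec:prior}). We ask what end-to-end gradient descent on a deep network achieves under an arbitrary distribution. Our contributions are the following.

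\smallskip
\noindent$\bullet$ \textbf{The Jacobian adapts:} At the end of training the information space nearly contains the whole unit ball of a kernel space on pairs $(x,f(x))$, where $f$ is the trained network. Its dimension is bounded independently of depth, width and sample size.

\noindent$\bullet$ \textbf{Gradient descent exhausts the adapted space:} The test residual is nearly orthogonal to the same functions. This holds for any smooth loss and any distribution, in polynomial time, and for arbitrarily wide networks. In our model it proves the hypothesis of \cite{BGHN} that gradient training leaves nothing to be gained by simple post-processing.

\noindent$\bullet$ \textbf{Generalization for implicitly defined targets:} A kernel bound is small when the regression function satisfies $f^*(x)=g(x)$ for a simple $g$. Our bound is small when $F(x,f^*(x))=0$ for a simple $F$ that is strongly monotone in its second argument. No auxiliary labels are needed, and the learner is not told $F$.

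\noindent$\bullet$ \textbf{From no alignment to full alignment:} We give targets, one of them a single ReLU neuron, whose labels lie almost entirely in the nuisance space before training and almost entirely in the information space after it.

\subsection{Model and training}\label{sec:model}
The data $(x_i,y_i)_{i=1}^n$ are i.i.d.\ from a distribution $\Dc$, with $x_i\in[-1,1]^d$. The network has $L$ residual blocks of width $k$ and a state $h\in\R^K$. Put $\tau=1/L$, $N=d+K+1$ and $z(x,h)=(x,\tanh h,1)\in[-1,1]^N$. Block $\ell$ has weights $W_\ell\in\R^{k\times N}$ and $V_\ell\in\R^{K\times k}$, and computes
\[
v_\ell(x,h)=V_\ell\Phi_\ell(x,h),\qquad \Phi_\ell(x,h)=k^{-1/2}\phi\big(W_\ell z(x,h)\big).
\]
The output is $f=f(x;\theta)=h_L$, where
\begin{equation}\label{eq:net}
h_0=0,\qquad h_\ell=h_{\ell-1}+\tau v_\ell(x,h_{\ell-1})+\sigma\sqrt\tau\,\xi_\ell .
\end{equation}
The $\xi_\ell$ are independent standard Gaussian vectors, drawn afresh in every forward pass. The vector $\theta$ collects all the $V_\ell$ and $W_\ell$. At the initial point $\theta_0$ we have $V_\ell=0$, and the rows of the $W_\ell$ are i.i.d.\ from a distribution $\pi$.

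We write $\E_\xi$ for the expectation over the noise. The symbol $\E$ also averages over a fresh example from $\Dc$, and $\Eh$ averages over the noise and a uniformly chosen training example. Given a loss $c$, we minimize
\begin{equation}\label{eq:obj}
\Lc(\theta)=\Eh\,c(f,y)+\frac{\lambda\tau}{2}\|\theta-\theta_0\|^2
\end{equation}
by gradient descent. The gradients may be inexact:
\begin{equation}\label{eq:gd}
\theta_{t+1}=\theta_t-\eta\,\widetilde\nabla_t,\qquad \|\widetilde\nabla_t-\nabla\Lc(\theta_t)\|\le\tau^3/4 .
\end{equation}
We stop at the first time $T$ with $\|\widetilde\nabla_T\|\le3\tau^3/4$. A single number $M\ge2$ bounds the size of the problem.

\begin{assumption}\label{ass}
We have $d,K\le M$ and $1/M\le\sigma\le1$, and $\pi$ is supported in the Euclidean ball of radius $M$. The activation is $C^3$ with $|\phi(0)|,|\phi'|,|\phi''|,|\phi'''|\le M$. The loss $c(h,y)$ is nonnegative and $C^3$ in $h$, with $c(0,y)$, $|\nabla c(0,y)|$, $\|\nabla^2c\|$ and $\|\nabla^3c\|$ at most $M$.
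\end{assumption}

This covers least squares with bounded labels and the softmax cross-entropy.

\section{Components of a theory of Jacobian adaptation}
\subsection{Prelude: fitting a single neuron}
Let $K=1$ and $f^*(x)=\E[y\,|\,x]=\psi(\ip{w,x})$, where $\psi$ is an unknown increasing $1$-Lipschitz bijection. A linearized network makes its residual $f-y$ orthogonal to a fixed space of functions of $x$. This succeeds only if that space is large enough to approximate $f^*$.

Suppose instead that the residual is orthogonal to linear functions of $x$ and to univariate functions of the prediction $f$. Then
\[
0=\E\,(f-y)\big(\psi^{-1}(f)-\ip{w,x}\big)=\E\,(f-f^*)\big(\psi^{-1}(f)-\psi^{-1}(f^*)\big)\ge\E\,(f-f^*)^2 .
\]
Thus a small space of test functions suffices, provided it moves with the predictor. This argument is known in the literature on calibration \cite{GGKS}, where special algorithms enforce the orthogonality. We show that gradient descent on \eqref{eq:obj} produces it.

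\subsection{Information and nuisance spaces of the trained Jacobian}
\begin{definition}[Information and nuisance spaces, after \cite{OFLS}]
Let $\Jc(\theta)$ be $\sqrt{L/n}$ times the Jacobian of the map $\theta\mapsto(\E_\xi f(x_i;\theta))_{i\le n}\in\R^{nK}$. For a cutoff $\alpha>0$, the information space $\Ic(\theta)$ is spanned by the left singular vectors of $\Jc(\theta)$ with singular value at least $\alpha$. The nuisance space $\Nc(\theta)$ is its orthogonal complement. We write $\Pi$ for orthogonal projections.
\end{definition}

\begin{definition}[Kernel space of a block]
Let $\Hc$ consist of the functions $g(x,h)=\E_{w\sim\pi}[a(w)\phi(\ip{w,z(x,h)})]$ with $a\in L^2(\pi;\R^K)$. The norm $\|g\|_\Hc$ is the least $L^2$ norm of such an $a$.
\end{definition}

The space $\Hc$ is fixed. The functions $x\mapsto g(x,f(x;\theta))$ with $g\in\Hc$ change as the network is trained.

\section{Main results}
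\subsection{Results for general losses}
\begin{theorem}\label{thm:main}
There are absolute constants $C,C'$ with the following property. Let Assumption \ref{ass} hold, let $\alpha=\lambda^{C'}$, and suppose
\begin{equation}\label{eq:sizes}
0<\lambda\le M^{-C},\qquad L\ge\lambda^{-C},\qquad \min(k,n,1/\eta)\ge L^C .
\end{equation}
Then for every $\Dc$, with probability at least $1-e^{-M}$ over the sample and the initialization, the following statements hold for $f=f(\cdot\,;\theta_T)$.
\begin{enumerate}
\item[(a)] Gradient descent stops after $T\le L^7/\eta$ steps, and $\E\,c(f,y)\le\Lc(\theta_0)+1/M$.
\item[(b)] Every $g\in\Hc$ satisfies
$\big|\E\ip{\nabla c(f,y),\,g(x,f)}\big|\le\|g\|_\Hc/M$.
\item[(c)] For every $g\in\Hc$, the vector $\bar g=(\E_\xi\, g(x_i,f(x_i)))_{i\le n}$ satisfies
$n^{-1/2}\|\Pi_{\Nc(\theta_T)}\bar g\|\le\|g\|_\Hc/M$.
\item[(d)] The spaces $\Ic(\theta_0)$ and $\Ic(\theta_T)$ have dimension at most $\lambda^{-C}$.
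\end{enumerate}
Moreover, with probability $1-\delta$, vectors satisfying \eqref{eq:gd} can be computed for all steps in total time polynomial in $k$, $n$, $1/\eta$ and $1/\delta$.
\end{theorem}

The number $M$ can be increased at will, so it also sets the accuracy. Taking equality in \eqref{eq:sizes}, up to rounding, makes every resource polynomial in $M$. The conditions on $k$ and $n$ are separate, so the network may have far more parameters than samples.

\subsection{Generalization guarantees for least squares}
Now let $y\in[-1,1]^K$, $c(h,y)=\frac12|h-y|^2$ and $f^*(x)=\E[y\,|\,x]$. We predict with $\hat f=\clip(f)$, the projection of $f$ on $[-1,1]^K$. We take the softplus $\phi(t)=\log(1+e^t)$ and a sparse initialization $\pi_{s,R}$, where $s\le d+K$. Under $\pi_{s,R}$, a hidden unit picks a uniformly random set of $s$ of the first $d+K$ coordinates of $z$. Its weights on these coordinates and on the constant one are independent and uniform on $[-R,R]$. Its other weights start at zero.

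\begin{definition}[Local maps and the bias term]
A map on a cube is $(s,S)$-local if each of its components is a sum of at most $S$ terms, and each term is bounded by $S$, is $S$-Lipschitz, and depends on at most $s$ coordinates. Put
\[
\Bias_{s,S}(\Dc)=\inf_F\ \E\sup_{u\in[-1,1]^K}\Big[\,|u-f^*(x)|^2-\ip{F(x,u),\,u-f^*(x)}\Big],
\]
where $F:[-1,1]^{d}\times[-1,1]^K\to\R^K$ ranges over $(s,S)$-local maps.
\end{definition}

The bias is nonnegative, as the choice $u=f^*(x)$ shows. It vanishes if $f^*(x)$ solves a local equation $F(x,u)=0$ that is $1$-strongly monotone in $u$.

\begin{theorem}\label{thm:ls}
For each $s$ there is a constant $C_s$ with the following property. Let $S\ge2$ and $0<\varepsilon\le1/2$. Put $R=(dKS/\varepsilon)^{C_s}$, $M=R^{C_s}$ and $\pi=\pi_{s,R}$. Take any $\sigma\in[1/M,1]$, and choose the other parameters as in Theorem \ref{thm:main}. Then for every $\Dc$, with probability at least $1-\varepsilon$,
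\begin{align}
\big|\E\ip{\hat f-y,\,F(x,\hat f)}\big|&\le\varepsilon\qquad\text{for every $(s,S)$-local $F$},\label{eq:cal}\\
\E\,|\hat f-f^*(x)|^2&\le\Bias_{s,S}(\Dc)+\varepsilon,\label{eq:oracle}\\
\tfrac1n\big\|\Pi_{\Nc(\theta_T)}\,(f^*(x_i))_{i\le n}\big\|^2&\le2\,\Bias_{s,S}(\Dc)+\varepsilon .\label{eq:align}
\end{align}
\end{theorem}

\noindent$\bullet$ \textbf{Comparison with a fixed kernel:} For an $(s,S)$-local $g$, the choice $F=2(u-g(x))$ gives $\Bias_{s,2S}\le\E|g-f^*|^2$. So \eqref{eq:oracle} contains the usual guarantee in terms of approximation error. The next section shows that it can be much stronger.

\noindent$\bullet$ \textbf{Calibration:} Inequality \eqref{eq:cal} is a smooth form of multicalibration \cite{HKRR}. It holds however hard $\Dc$ is to learn. Expanding the square shows that no post-processing $\hat f+F(x,\hat f)$ lowers the test loss by more than $\varepsilon$.

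\noindent$\bullet$ \textbf{Scope:} The proof uses both the weight decay and the noise, though each may be polynomially small. The exponents are large and we have not optimized them. The inner weights $W_\ell$ move little, and the adaptation comes from the states that the blocks receive. The running time bound estimates $\nabla\Lc$ by the likelihood-ratio formula \eqref{eq:score}. Backpropagation through sampled noise estimates the same gradient without bias, but we have no polynomial bound on its variance.

\subsection{Case studies}
\begin{corollary}\label{cor:cases}
Fix $s\ge2$. In each of the following cases, and for every distribution of $x$, the training procedure of Theorem \ref{thm:ls} reaches $\E|\hat f-f^*|^2\le\varepsilon$ with probability $1-\varepsilon$. Its size, sample size and running time are polynomial in $d$, $K$, $S$ and $1/\varepsilon$.
\begin{enumerate}
\item[(i)] \emph{Single-index and generalized additive models.} Here $K=1$ and $f^*=\psi\circ g$, where $g$ is $(s,S)$-local and $\psi:\R\to[-1,1]$ is nondecreasing and $1$-Lipschitz. For an arbitrary $f^*$, the error is at most $17S^2\inf_{\psi,g}\E|f^*-\psi\circ g|+\varepsilon$.
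\item[(ii)] \emph{Convex programs.} Here $f^*(x)$ minimizes over $[-1,1]^K$ a function $\mathcal E(x,\cdot)$ that is $1$-strongly convex, and $\nabla_u\mathcal E$ is $(s,S)$-local.
\item[(iii)] \emph{Inference on trees.} Here $y\in\{\pm1\}^K$ and $\mathbb P(y\,|\,x)\propto\exp(\ip{b(x),y}+\sum_{ij}J_{ij}y_iy_j)$. The sum runs over the edges of a tree, $b$ is $(s,S)$-local, and $e^{|J_{ij}|}\le S$.
\end{enumerate}
\end{corollary}

One architecture and one algorithm serve in all three cases. The link, the objective $\mathcal E$, the tree and its parameters are unknown to the learner. In case (iii) the network learns the output of belief propagation from noisy labels.

Our last result exhibits the effect measured in \cite{OFLS} in an extreme form. Let $x$ be uniform on $\{\pm1\}^d$, and consider two random noiseless targets.
\begin{enumerate}
\item[(A)] \emph{A ReLU neuron.} Take $K=1$, $m=\lfloor\log_2d\rfloor$ and $y=(\sum_{i\in I}a_ix_i-m+1)_+$. The $m$-element set $I\subset[d]$ and the signs $a_i$ are uniformly random.
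\item[(B)] \emph{A bidiagonal linear system.} Take $K=d$ and a uniformly random subset $I\subset[d]$. With $y_0=1$, let $y_j=x_jy_{j-1}$ for $j\in I$, and $y_j=y_{j-1}$ otherwise.
\end{enumerate}

\begin{theorem}\label{thm:sep}
In both examples, for large $d$, there is a choice of parameters in Theorem \ref{thm:ls} that is polynomial in $d$, does not depend on the target, and has the following properties. Let $\mathbf y\in\R^{nK}$ be the vector of training labels. With expectations over the target, the sample and the initialization,
\[
\E\|\Pi_{\Ic(\theta_0)}\mathbf y\|^2\le\frac{(\log d)^{O(1)}}{d}\,\E\|\mathbf y\|^2 .
\]
For every target, with probability at least $1-1/d$,
\[
\|\Pi_{\Ic(\theta_T)}\mathbf y\|^2\ge\Big(1-\frac1d\Big)\|\mathbf y\|^2
\qquad\text{and}\qquad \E|\hat f-y|^2\le\frac1d\,\E|y|^2 .
\]
In contrast, suppose linear combinations of $r$ fixed functions of $x$ achieve error $\frac12\E|y|^2$ on average over the target. Then $r\ge d^{\Omega(\log d)}$ in (A), and $r\ge2^{\Omega(d)}$ in (B).
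\end{theorem}

\subsection{Prior Art}\label{sec:prior}
\noindent\textbf{Jacobians and kernels:} The bounds of \cite{OFLS,ADHLW} are proved in the neural tangent regime \cite{JGH}, which is also the setting of the alignment analysis in \cite{ML}. Alignment during training is analyzed in \cite{ABP}, mainly for linear networks. The bounds of \cite{KKRA} use the geometry of the trained Jacobian, and so apply once training has produced a favorable one. In \cite{TGHSS}, Langevin dynamics is shown to fit the training data without confining the weights near initialization. Our lower bounds use a standard dimension argument, as in \cite{KMS}.

\smallskip
\noindent\textbf{Learning beyond kernels:} Separations for two-layer networks \cite{DLS,ABM} use Gaussian or Boolean inputs and train the layers in turn. Simultaneous training has been analyzed for particular models, such as XOR \cite{Gla} and hierarchies of quadratic functions \cite{AL}. For deep networks, \cite{RDKL} learns random hierarchy models layer by layer. The closest distribution-free result that we know is that of Daniely \cite{Dan}. His residual networks also keep their predictions in the state, and they learn Boolean label hierarchies of polynomial depth. They are trained layer by layer with a special loss, and every level of the hierarchy is labeled. His class of targets and ours are different, and we do not recover his theorem. Shamir \cite{Sha} shows that local minima of certain residual networks are no worse than linear predictors. Our comparison class is nonlinear and depends on the trained network.

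\smallskip
\noindent\textbf{Calibration:} Multicalibration was introduced in \cite{HKRR}. Conditions of this type are known to imply accuracy for suitable targets \cite{GHKRS}, including single-index models \cite{Kal,GGKS}. Our passage from \eqref{eq:cal} to \eqref{eq:oracle} follows that idea. \emph{Global} minimizers of the squared loss over networks of most sizes are multicalibrated \cite{BGHKN}. The paper \cite{BGHN} characterizes calibration by optimality under post-processing, and suggests heuristically that gradient descent on a deep network attains it. We prove such a statement for the point that gradient descent reaches. Similarly, \cite{MW} shows that residual networks can represent inference algorithms for graphical models and analyzes empirical risk minimizers, whereas Corollary \ref{cor:cases}(iii) concerns training.

\smallskip
\noindent\textbf{Optimal control:} Conservation of the Hamiltonian along extremals is classical, and the control viewpoint on residual networks is developed in \cite{LCTE,Owh,JK}. Our derivative estimates adapt the path-shifting argument behind the Bismut--Elworthy--Li formula \cite{EL}, and \eqref{eq:score} is the estimator of \cite{Wil}. We add a conservation law with polynomial error for finite networks at approximate stationary points, and we use it to bound the test residual.

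\section{Technical approach and General Theory}
We use $\sC$, $\sP$ and $\sQ$ for positive quantities bounded by $M^{O(1)}$, $\lambda^{-O(1)}$ and $L^{O(1)}$ respectively. They may change from line to line. Their exponents are absolute and do not depend on the constant $C$ in \eqref{eq:sizes}, which is chosen last. Assumption \ref{ass} and \eqref{eq:sizes} are in force throughout. We write $A_\ell=\|V_\ell\|_F$ and usually suppress $x$ and $y$.

For random vectors $p,h\in\R^K$ that depend on the training example and the noise, put
\[
\Corr(p,h)=\Big(\E_{w\sim\pi}\big|\Eh[p\,\phi(\ip{w,z(x,h)})]\big|^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, $|\Eh\ip{p,g(x,h)}|\le\|g\|_\Hc\Corr(p,h)$ for all $g\in\Hc$. Let $\kappa(z,z')=\E_\pi\phi(\ip{w,z})\phi(\ip{w,z'})$. Viewing $\Phi_\ell$ as a function of $z$, we will need all blocks to have nearly this kernel:
\begin{equation}\label{eq:kernel}
|\ip{\Phi_\ell(z),\Phi_\ell(z')}-\kappa(z,z')|\le\tau^2\qquad\text{for all $\ell$ and all }z,z'\in[-1,1]^N .
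\end{equation}
Expanding both squares with an independent copy of $(x,p,h)$ shows that \eqref{eq:kernel} implies
\begin{equation}\label{eq:transfer}
\Big|\,\big\|\Eh[p\,\Phi_\ell(h)^\top]\big\|_F^2-\Corr(p,h)^2\Big|\le\tau^2(\Eh|p|)^2 .
\end{equation}

\begin{theorem}[Meta Theorem]\label{thm:meta}
Suppose $\theta$ satisfies \eqref{eq:kernel}, $\Lc(\theta)\le\Lc(\theta_0)$ and $\|\nabla\Lc(\theta)\|\le\tau^3$. Then
\[
\max_\ell A_\ell\le\sP\qquad\text{and}\qquad \Corr\big(\nabla c(f,y),f\big)^2\le\sC\lambda^{1/4}+\sP\sqrt\tau .
\]
\end{theorem}

Here is the idea. Stationarity in the last block says that the correlation is about $\lambda A_L$. So we need $A_L\ll1/\lambda$. The objective bounds only the \emph{average} of the $A_\ell^2$, by $\sC/\lambda$, and this leaves room for a thin layer of large blocks at the top. To exclude that, we study the change in $\Lc$ caused by deleting one block. Adjacent blocks nearly minimize the same strongly convex quadratic, so deleting either one has almost the same effect. The error is small enough to be summed over the whole depth. This ties the last block to a typical one.

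The argument needs bounds on derivatives of the loss with respect to intermediate states. The chain rule gives bounds that are exponential in $\lambda^{-1/2}$. The noise lets us replace them by polynomial ones.

\section{Proofs}
\subsection{Preliminary lemmas}
Since $c(h,y)\le\sC(1+|h|)^2$, we have $\Lc(\theta_0)\le\sC$. Hence there is a ball
\[
\Bc=\{\theta:\ \tau\|\theta-\theta_0\|^2\le\sC/\lambda\},
\]
independent of the sample, that contains every point within distance $1$ of $\{\Lc\le\Lc(\theta_0)\}$. Its radius is at most $L$. On $\Bc$ we have $\tau\sum_\ell A_\ell^2\le\sC/\lambda$. We write $\Phi_\ell^0$ for the features at initialization.

\begin{lemma}[Features]\label{lem:feat}
For $\|\theta-\theta_0\|\le L+1$, the map $\Phi_\ell$ and its first three derivatives in $h$ have norm at most $\sC$, and $|\Phi_\ell-\Phi^0_\ell|\le\sC L/\sqrt k$. With probability at least $1-e^{-2M}$, \eqref{eq:kernel} holds for all $\theta\in\Bc$.
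\end{lemma}
\begin{proof}
Let $w_i$ be the rows of $W_\ell$. The $i$th coordinate of each derivative of order at most three is bounded by $\sC k^{-1/2}(1+|w_i|)^3$. The initial rows satisfy $|w_i^0|\le M$, and $\sum_i|w_i-w_i^0|^6\le(L+1)^6\le k$. This gives the first claim. The second follows from $|\phi'|\le M$.

The product $\ip{\Phi_\ell^0(z),\Phi_\ell^0(z')}$ is an average of $k$ i.i.d.\ terms with mean $\kappa(z,z')$. Each is bounded by $\sC$ and is $\sC$-Lipschitz in $(z,z')$. Apply Hoeffding's inequality on a grid of spacing $1/k$, with a union bound over the layers. With the stated probability the uniform error is at most $\sC\sqrt{\log k/k}$. Adding $\sC L/\sqrt k$ leaves it below $\tau^2$.
\end{proof}

On $\Bc$ the total drift is therefore at most $\sC\tau\sum_\ell A_\ell\le\sC\lambda^{-1/2}$. Hence, for every input and every $\ell$,
\begin{equation}\label{eq:mom}
(\E_\xi|h_\ell|^{16})^{1/16}\le\sC\lambda^{-1/2}.
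\end{equation}
A path started from a state $h$ at an intermediate layer obeys the same bound with $|h|$ added.

\begin{lemma}[Gaussian likelihood ratios]\label{lem:gauss}
For $|\beta|\le1$, let $b_i(\beta)\in\R^K$ depend on $\xi_1,\dots,\xi_{i-1}$, be $C^3$ in $\beta$, and vanish at $\beta=0$. Suppose its first three derivatives are bounded by a deterministic number $a_i$. Put $a^2=\sum_ia_i^2$ and
\[
Z(\beta)=\exp\sum_i\Big(\ip{\xi_i,b_i(\beta)}-\tfrac12|b_i(\beta)|^2\Big).
\]
Then $\|Z'(0)\|_{L^2}\le a$, and $\|Z^{(q)}(0)\|_{L^8}=O((1+a)^q)$ for $q\le3$.
\end{lemma}
\begin{proof}
At zero, the first three derivatives of $\log Z$ are
\[
X_1=\sum\ip{\xi_i,b_i'},\qquad X_2=\sum\ip{\xi_i,b_i''}-\sum|b_i'|^2,\qquad X_3=\sum\ip{\xi_i,b_i'''}-3\sum\ip{b_i',b_i''}.
\]
By successive conditioning, each sum involving $\xi$ is sub-Gaussian with variance proxy $a^2$. The other sums are at most $a^2$ in absolute value. Now use $Z'=X_1$, $Z''=X_1^2+X_2$ and $Z'''=X_1^3+3X_1X_2+X_3$.
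\end{proof}

These derivatives of $Z$ are dominated by a polynomial in $\xi$ times $\exp\sum_ia_i|\xi_i|$. This justifies the differentiations under the expectation below.

Define the cost-to-go $U_\ell(h)=\E_\xi[c(h_L,y)\,|\,h_\ell=h]$. Thus $U_L=c$ and
\begin{equation}\label{eq:rec}
U_{\ell}(h)=\E_\xi\,U_{\ell+1}\big(h+\tau v_{\ell+1}(h)+\sigma\sqrt\tau\,\xi\big).
\end{equation}
By induction each $U_\ell$ is $C^3$.

\begin{lemma}[Regularity of the cost-to-go]\label{lem:value}
Suppose $\Lc(\theta)\le\Lc(\theta_0)$.
\begin{enumerate}
\item[(i)] For all $\ell$ and all $q\le3$, we have $\|\nabla^qU_\ell(h)\|\le\sP(1+|h|)^2$.
\item[(ii)] Some $\ell_*\in\{1,\dots,L\}$ satisfies $A_{\ell_*}^2\le\sC/\lambda$ and $|\Eh\,\Delta U_{\ell_*}(h_{\ell_*})|\le\sC\lambda^{-3/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a unit vector $e$ and numbers $\mu_\ell,\dots,\mu_L\in[0,1]$ with $\mu_\ell=1$. Write $U_\ell(h+\beta e)$ as an integral over paths against the Gaussian transition densities, and substitute $h_i+\beta\mu_ie$ for the state at layer $i$. This gives
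\begin{equation}\label{eq:shift}
U_\ell(h+\beta e)=\E_\xi\big[c(h_L+\beta\mu_Le)\,Z(\beta)\ \big|\ h_\ell=h\big],
\end{equation}
where, for $i>\ell$,
\[
b_i(\beta)=\frac{\beta(\mu_{i-1}-\mu_i)e+\tau\big(v_i(h_{i-1}+\beta\mu_{i-1}e)-v_i(h_{i-1})\big)}{\sigma\sqrt\tau}.
\]
By Lemma \ref{lem:feat}, Lemma \ref{lem:gauss} applies with
\begin{equation}\label{eq:a}
a^2\le\sC\sum_{i>\ell}\Big(\frac{(\mu_{i-1}-\mu_i)^2}{\tau}+\tau\mu_{i-1}^2A_i^2\Big).
\end{equation}

For (i), take all $\mu_i=1$, so that $a^2\le\sC/\lambda$. Differentiate \eqref{eq:shift} and use Cauchy--Schwarz and \eqref{eq:mom}. Polarization gives the mixed derivatives.

For (ii), let $m=\lceil\sqrt\lambda L\rceil$. There are at least $1/(8\sqrt\lambda)$ disjoint windows of $2m$ consecutive layers. On one of them $\tau\sum A_i^2\le\sC\lambda^{-1/2}$. Its first half contains a layer $\ell_*$ with $A_{\ell_*}^2\le\sC/\lambda$. Take $\mu_i=(1-(i-\ell_*)/m)_+$. Then $\mu_L=0$, and \eqref{eq:a} gives $a^2\le\sC\lambda^{-1/2}$. With norms taken under $\Eh$, H\"older's inequality yields
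\[
|\Eh\,\partial_e^2U_{\ell_*}(h_{\ell_*})|=|\Eh[c(h_L)Z''(0)]|\le\|c(h_L)\|_{L^1}^{3/4}\,\|c(h_L)\|_{L^2}^{1/4}\,\|Z''(0)\|_{L^8}.
\]
The first norm is at most $\Lc(\theta_0)\le\sC$. The second is at most $\sC/\lambda$ by \eqref{eq:mom}. The third is at most $\sC\lambda^{-1/2}$. Sum over the $K$ coordinate directions.
\end{proof}

\subsection{Proofs for General Theory (Proof of Theorem \ref{thm:meta})}
Below, $O(\sP\tau)$ denotes a term of norm at most $\sP\tau$, and similarly for other powers of $\tau$. We use Lemma \ref{lem:feat}, Lemma \ref{lem:value}(i) and \eqref{eq:mom} freely.

\smallskip
\noindent\textbf{Step I: Stationarity of each block.}
The empirical risk is $\Rc=\Eh\,U_\ell(h_\ell)$ for every $\ell$. Neither $U_\ell$ nor $h_{\ell-1}$ depends on $V_\ell$. Hence
\[
\nabla_{V_\ell}\Lc=\tau(G_\ell+\lambda V_\ell),\qquad G_\ell=\Eh\big[\nabla U_\ell(h_\ell)\,\Phi_\ell(h_{\ell-1})^\top\big],
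\]
and the hypothesis gives
\begin{equation}\label{eq:stat}
\|G_\ell+\lambda V_\ell\|_F\le\tau^2 .
\end{equation}
Since $\|G_\ell\|_F\le\sP$, we get $A_\ell\le\sP$ for every $\ell$. This is the first claim. It follows that $v_\ell$ and its first three derivatives in $h$ are bounded by $\sP$.

We record a consequence of Taylor's formula. If the first two derivatives of $\psi$ are bounded by $\sP(1+|h|)^2$, and $|u|\le\sP$, then
\begin{equation}\label{eq:onestep}
\big|\E_\xi\,\psi(h+\tau u+\sigma\sqrt\tau\xi)-\psi(h)\big|\le\sP\tau(1+|h|)^2 .
\end{equation}
There is no term of order $\sqrt\tau$ because $\E\xi=0$.

\smallskip
\noindent\textbf{Step II: The effect of deleting a block.}
The network without block $\ell$ has empirical risk $\Rc_\ell=\Eh\,U_\ell(h_{\ell-1})$. Put
\[
E_\ell=\frac{\Rc-\Rc_\ell}{\tau}+\frac\lambda2A_\ell^2 .
\]
A second-order expansion of $U_\ell$ at $h_{\ell-1}$ gives
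\[
\frac{\Rc-\Rc_\ell}{\tau}=\Eh\ip{\nabla U_\ell(h_{\ell-1}),v_\ell(h_{\ell-1})}+\frac{\sigma^2}2\Eh\,\Delta U_\ell(h_{\ell-1})+O(\sP\sqrt\tau).
\]
Evaluating $\nabla U_\ell$ and $\Delta U_\ell$ at $h_\ell$ instead costs another $O(\sP\sqrt\tau)$. The first term then becomes $\ip{G_\ell,V_\ell}$. By \eqref{eq:stat},
\begin{equation}\label{eq:energy}
E_\ell=-\frac\lambda2A_\ell^2+\frac{\sigma^2}2\Eh\,\Delta U_\ell(h_\ell)+O(\sP\sqrt\tau).
\end{equation}

\smallskip
\noindent\textbf{Step III: Conservation across layers.}
We claim that
\begin{equation}\label{eq:cons}
|E_{\ell+1}-E_\ell|\le\sP\tau^2\qquad(1\le\ell<L).
\end{equation}
Write $h=h_{\ell-1}$. By \eqref{eq:rec} and \eqref{eq:net},
\[
\Rc_\ell=\Eh\,U_{\ell+1}\big(h+\tau v_{\ell+1}(h)+\sigma\sqrt\tau\xi\big),\qquad
\Rc_{\ell+1}=\Eh\,U_{\ell+1}\big(h+\tau v_\ell(h)+\sigma\sqrt\tau\xi\big).
\]
So we have the exact identity $\Rc_\ell-\Rc_{\ell+1}=\tau\,\Eh\ip{p,v_{\ell+1}(h)-v_\ell(h)}$, where
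\[
p=\int_0^1\E_\xi\nabla U_{\ell+1}\Big(h+\tau\big(\beta v_{\ell+1}(h)+(1-\beta)v_\ell(h)\big)+\sigma\sqrt\tau\xi\Big)\,d\beta
\]
and the inner expectation holds $h$ fixed. For $j\in\{\ell,\ell+1\}$, put $\widetilde G_j=\Eh[p\,\Phi_j(h)^\top]$. Then $E_{\ell+1}-E_\ell=Y_{\ell+1}-Y_\ell$, where
\begin{equation}\label{eq:square}
Y_j=\ip{\widetilde G_j,V_j}+\frac\lambda2A_j^2=\frac{\|\widetilde G_j+\lambda V_j\|_F^2-\|\widetilde G_j\|_F^2}{2\lambda}.
\end{equation}
By \eqref{eq:transfer}, both values of $\|\widetilde G_j\|_F^2$ equal $\Corr(p,h)^2+O(\sP\tau^2)$. In view of \eqref{eq:stat} and \eqref{eq:square}, it remains to show that $\widetilde G_j=G_j+O(\sP\tau)$. We compare both matrices with $G_j^\circ=\Eh[\nabla U_{\ell+1}(h)\Phi_j(h)^\top]$.
\begin{itemize}
\item Applying \eqref{eq:onestep} to $\nabla U_{\ell+1}$ inside $p$ gives $\widetilde G_j=G_j^\circ+O(\sP\tau)$.
\item Applying \eqref{eq:onestep} to $\nabla U_\ell$ gives $G_\ell=\Eh[\nabla U_\ell(h)\Phi_\ell(h)^\top]+O(\sP\tau)$. Differentiating \eqref{eq:rec} gives
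\[
\nabla U_\ell(h)=(I+\tau\partial_hv_{\ell+1}(h))^\top\,\E_\xi\nabla U_{\ell+1}\big(h+\tau v_{\ell+1}(h)+\sigma\sqrt\tau\xi\big).
\]
By \eqref{eq:onestep} this is within $\sP\tau(1+|h|)^2$ of $\nabla U_{\ell+1}(h)$. So $G_\ell=G_\ell^\circ+O(\sP\tau)$.
\item Let $\psi=\nabla U_{\ell+1}\Phi_{\ell+1}^\top$. Applying \eqref{eq:onestep} to $\nabla U_{\ell+1}$, conditionally on $h_\ell$, gives $G_{\ell+1}=\Eh\,\psi(h_\ell)+O(\sP\tau)$. Applying it to $\psi$, conditionally on $h$, gives $G_{\ell+1}=G_{\ell+1}^\circ+O(\sP\tau)$.
\end{itemize}
This proves \eqref{eq:cons}.

\smallskip
\noindent\textbf{Step IV: The last block.}
Summing \eqref{eq:cons} gives $|E_L-E_{\ell_*}|\le\sP\tau$. Use \eqref{eq:energy} at these two layers, together with Lemma \ref{lem:value}(ii) and $|\Delta U_L|=|\Delta c|\le\sC$. We obtain
\[
\lambda A_L^2\le\sC\lambda^{-3/4}+\sP\sqrt\tau .
\]
By \eqref{eq:stat}, $\|G_L\|_F^2\le\sC\lambda^{1/4}+\sP\sqrt\tau$. Finally, $G_L=\Eh[\nabla c(h_L)\Phi_L(h_L)^\top]+O(\sP\sqrt\tau)$, and \eqref{eq:transfer} completes the proof. \qed

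\subsection{Optimization and generalization (Proof of Theorem \ref{thm:main})}
\begin{lemma}[Dependence on the weights]\label{lem:weights}
Fix $x$ and a measurable $\psi$ with $|\psi(h)|\le\sC(1+|h|)^2$. Put $\Psi(\theta)=\E_\xi\psi(f(x;\theta))$. On $\Bc$, the function $\Psi$ is $C^2$ with $\|\nabla\Psi\|,\|\nabla^2\Psi\|\le\sQ$, and
\begin{equation}\label{eq:score}
\nabla\Psi=\E_\xi\Big[\frac{\sqrt\tau}{\sigma}\,\psi(f)\sum_\ell\big(\partial_\theta v_\ell(h_{\ell-1})\big)^\top\xi_\ell\Big],
\end{equation}
where $\partial_\theta$ holds $h_{\ell-1}$ fixed. The random vector in brackets has second moment at most $\sQ$. If $\theta,\theta'\in\Bc$ have blocks $v_\ell,v_\ell'$, then
\begin{equation}\label{eq:lip}
|\Psi(\theta)-\Psi(\theta')|\le\sP\Big(\tau\sum_\ell\sup_h|v_\ell(h)-v_\ell'(h)|^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $u$ be a unit vector. The density of the path under $\theta+\beta u$, relative to its density under $\theta$, is $Z(\beta)$ with
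\[
b_\ell(\beta)=\frac{\sqrt\tau}\sigma\big(v_\ell(h_{\ell-1};\theta+\beta u)-v_\ell(h_{\ell-1};\theta)\big).
\]
Let $u_\ell$ be the part of $u$ in block $\ell$. Direct differentiation gives
\begin{equation}\label{eq:dv}
|\partial_\beta^q\,v_\ell(h;\theta+\beta u)|\le\sC(1+A_\ell)\|u_\ell\|\qquad(1\le q\le3,\ |\beta|\le1).
\end{equation}
Lemma \ref{lem:gauss} and \eqref{eq:mom} now give \eqref{eq:score} and the derivative bounds. The second moment bound follows from \eqref{eq:dv} and \eqref{eq:mom}.

For \eqref{eq:lip}, interpolate linearly between the functions $v_\ell$ and $v_\ell'$. The interpolated networks still obey \eqref{eq:mom}. At each point of the interpolation, use $\|Z'(0)\|_{L^2}\le a$ with $b_\ell(\beta)=\beta\sqrt\tau\,(v_\ell'-v_\ell)(h_{\ell-1})/\sigma$. Then integrate.
\end{proof}

\begin{lemma}[Uniform convergence at any width]\label{lem:uc}
Let $\psi_w(x,y,h)$ be a fixed family indexed by $w\in\R^N$ with $|w|\le M$. Suppose $|\psi_w|+|\nabla_w\psi_w|\le\sC(1+|h|)^2$. With probability at least $1-e^{-2M}$,
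\[
\sup_{\theta\in\Bc,\ |w|\le M}\big|\Eh\,\psi_w(x,y,f)-\E\,\psi_w(x,y,f)\big|\le\tau .
\]
\end{lemma}
\begin{proof}
Condition on the initialization. Replacing $\Phi_\ell$ by $\Phi_\ell^0$ changes $v_\ell$ uniformly by at most $\sQ/\sqrt k$. Consider the seminorm $\|a\|_\ell=\sup_z|\ip{a,\Phi_\ell^0(z)}|$ on $\R^k$, and let $G$ be a standard Gaussian vector. The map $\Phi_\ell^0$ is bounded by $\sC$ and is $\sC$-Lipschitz on $[-1,1]^N$. So the Sudakov--Fernique comparison with a linear process on the cube gives $\E\|G\|_\ell\le\sC$.

The dual Sudakov inequality \cite[Section 3.3]{LT} states that a Euclidean ball of radius $D$ is covered by $\exp(O(D^2(\E\|G\|_\ell)^2/\rho^2))$ balls of radius $\rho$ in this seminorm. Apply it with $D=L$ and $\rho=n^{-1/4}$ to each of the $KL$ rows of the matrices $V_\ell$. This divides $\Bc$ into at most $\exp(\sQ\sqrt n)$ cells. Within a cell, the functions $v_\ell$ differ uniformly by at most $\sQ(n^{-1/4}+k^{-1/2})$.

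Choose one point in each cell, and an $n^{-1/4}$-net for $w$. The variables $\E_\xi\psi_w$ are bounded by $\sP$. Hoeffding's inequality and a union bound give deviation at most $\sQ n^{-1/4}$ at all chosen pairs, with the stated probability. By \eqref{eq:lip}, the deviation everywhere is at most $\sQ(n^{-1/4}+k^{-1/2})\le\tau$.
\end{proof}

We now prove Theorem \ref{thm:main}. Work on the event of Lemma \ref{lem:feat} and on the events of Lemma \ref{lem:uc} for $c$ and for $\partial_jc(h,y)\,\phi(\ip{w,z(x,h)})$, $j\le K$. The failure probability is at most $(K+2)e^{-2M}\le e^{-M}$.

\smallskip
\noindent\textbf{Part (a) and the running time.}
Suppose $\Lc(\theta_t)\le\Lc(\theta_0)$ and $t<T$. The gradient error is then at most $\|\widetilde\nabla_t\|/3$. By Lemma \ref{lem:weights} the step has length at most $\eta\sQ\le1$, so it stays in $\Bc$, and
\[
\Lc(\theta_{t+1})\le\Lc(\theta_t)-\big(\tfrac23\eta-\sQ\eta^2\big)\|\widetilde\nabla_t\|^2\le\Lc(\theta_t)-\eta\tau^6/4 .
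\]
By induction $T\le4\Lc(\theta_0)L^6/\eta\le L^7/\eta$, and $\theta_T$ satisfies the hypotheses of Theorem \ref{thm:meta}. Also $\E\,c\le\Eh\,c+\tau\le\Lc(\theta_0)+1/M$.

To compute $\widetilde\nabla_t$, average independent copies of the vector in \eqref{eq:score}, with $\psi=c(\cdot,y)$ and a random training example, and add the gradient of the penalty. By Chebyshev's inequality and a union bound over the steps, $\sQ/(\eta\delta)$ copies per step suffice.

\smallskip
\noindent\textbf{Part (b).}
Replacing $\Eh$ by $\E$ changes $\Corr(\nabla c(f,y),f)$ by at most $\sqrt K\tau$. By Theorem \ref{thm:meta}, the result is at most $(\sC\lambda^{1/4}+\sP\sqrt\tau)^{1/2}+\sqrt K\tau\le1/M$. Apply Cauchy--Schwarz in $L^2(\pi)$.

\smallskip
\noindent\textbf{Part (c).}
By Theorem \ref{thm:meta}, $A_\ell\le\lambda^{-C_0}$ for all $\ell$, with $C_0>0$ absolute. Set $C'=C_0/2+2$ and $m=\lceil\lambda^{C_0+2}L\rceil$. The last $m$ blocks satisfy $\tau\sum A_\ell\le2\lambda^2$. For each of them, the matrix $D_\ell=\partial h_L/\partial h_\ell$ is a product of factors $I+\tau\partial_hv_i$ with $i>\ell$. Hence
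\[
\|D_\ell-I\|\le\sC\lambda^2\qquad\text{and}\qquad\E_\xi|h_L-h_{\ell-1}|\le\sC\lambda .
\]
Take $r\in\Nc(\theta_T)$ with $\|r\|=\sqrt n$. View it as an $\R^K$-valued function of the training example, so that $\Eh|r|\le1$. The $V_\ell$ part of $\Jc^\top r$ is $\sqrt{n\tau}\;\Eh[D_\ell^\top r\,\Phi_\ell(h_{\ell-1})^\top]$. By the two bounds above and \eqref{eq:transfer}, its norm is at least $\sqrt{n\tau}\,(\Corr(r,f)-\sC\lambda)$. Summing squares over the $m$ blocks gives
\[
\alpha\sqrt n\ge\|\Jc^\top r\|\ge\sqrt{nm\tau}\,\big(\Corr(r,f)-\sC\lambda\big).
\]
Since $\alpha\le\lambda\sqrt{m\tau}$, we get $\Corr(r,f)\le\sC\lambda\le1/M$. Thus $\ip{r,\bar g}/n=\Eh\ip{r,g(x,f)}\le\|g\|_\Hc/M$. Take the supremum over $r$.

\smallskip
\noindent\textbf{Part (d).}
At both $\theta_0$ and $\theta_T$ we have $\max_\ell A_\ell\le\sP$. By \eqref{eq:lip} and \eqref{eq:dv}, each coordinate of $\E_\xi f(x_i;\theta)$ has a gradient of norm at most $\sP\sqrt\tau$. Hence $\|\Jc\|_F^2\le\sP$, and $\dim\Ic\le\sP/\alpha^2\le\lambda^{-C}$. At $\theta_0$ this holds for every sample and every initialization. \qed

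\subsection{Proofs for least squares (Proof of Theorem \ref{thm:ls})}
\begin{lemma}[Local functions are close to $\Hc$]\label{lem:approx}
Let $B\ge2$. Let $\psi(z)$ be a scalar function of at most $s$ nonconstant coordinates of $z$, bounded by $B$ and $B$-Lipschitz. There is a constant $C_s'$ such that, for $R\ge B^{C_s'}$, some scalar $g$ in the kernel space of $\pi_{s,R}$ satisfies $\sup|g-\psi|\le1/B$ and $\|g\|_\Hc\le(NR)^s$.
\end{lemma}
\begin{proof}
Fix a set of $s$ coordinates containing those that $\psi$ uses. Extend $\psi$ by reflection to a $B$-Lipschitz function with period $4$ in each of them. Convolution with the product Fej\'er kernel of order $m$ changes it by $O_s(B\log m/m)$. This is at most $1/(2B)$ for some $m=B^{O_s(1)}$. The result is a sum of $B^{O_s(1)}$ cosines of affine functions, with amplitudes and frequencies at most $B^{O_s(1)}$.

On a bounded interval, Taylor's formula with integral remainder writes a cosine as a constant plus a mixture of functions $(t-b)_+$. The constant equals a multiple of $(z_N)_+$. By homogeneity, the sum of cosines therefore equals $\int\ip{w,z}_+\,d\nu(w)$. Here $\nu$ is a signed measure of total variation $\Theta\le B^{O_s(1)}$. It is carried by vectors with $\|w\|_\infty\le1$ that are supported on the $s$ coordinates and the constant one.

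Replace $\ip{w,z}_+$ by $2/R$ times the average of $\phi(\ip{w',z})$ over the $(s+1)$-dimensional cube with center $Rw/2$ and half-side $1$. Since $|\phi(t)-t_+|\le1$, the total error is at most $2(s+2)\Theta/R\le1/(2B)$. The average is a conditional expectation under $\pi_{s,R}$, given an event of probability at least $N^{-s}R^{-s-1}$. So its norm is at most $(N^sR^{s+1})^{1/2}\le(NR)^s$. Finally $2\Theta/R\le1$.
\end{proof}

We turn to the theorem. Put $\varepsilon_1=\varepsilon/(12S^2)$ and $\omega=\varepsilon_1/K$. We use the test maps $F(x,\clip\,h)$ with $F$ being $(s,S)$-local, and one further map $\zeta$ with components
\[
\zeta_j(h)=\mathrm{sign}(h_j)\min\big(1,(|h_j|-1)_+/\omega\big).
\]
These maps depend on $h$ only through its projection on $[-2,2]^K$, and that projection is a $15$-Lipschitz function of $\tanh h$. So each is a sum of at most $KS$ terms to which Lemma \ref{lem:approx} applies, with $B$ a large fixed power of $dKS/\varepsilon$. Each test map $\psi$ is thus uniformly within $KS/B$ of some $g\in\Hc$ with $\|g\|_\Hc\le KS(NR)^s$.

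Here $\Lc(\theta_0)\le K$, so Theorem \ref{thm:main}(a) gives $\E|f-y|\le2\sqrt K$. By Theorem \ref{thm:main}(b), for $C_s$ large enough,
\begin{equation}\label{eq:test}
|\E\ip{f-y,\psi(x,f)}|\le\frac{2K^{3/2}S}{B}+\frac{KS(NR)^s}{M}\le\varepsilon_1 .
\end{equation}
Since $|y_j|\le1$, we have $(f_j-y_j)\zeta_j(f)\ge(|f_j|-1)_+-\omega$. So \eqref{eq:test} with $\psi=\zeta$ gives $\E\|f-\hat f\|_1\le2\varepsilon_1$. The components of $F$ are bounded by $S^2$, and hence
\[
|\E\ip{\hat f-y,F(x,\hat f)}|\le\varepsilon_1+2S^2\varepsilon_1\le\varepsilon/4 .
\]
This proves \eqref{eq:cal}.

Given $x$, the prediction $\hat f$ is independent of the test label, so we may replace $y$ by $f^*(x)$ in the last display. Taking $u=\hat f$ in the definition of the bias gives $\E|\hat f-f^*|^2\le\Bias_{s,S}+\varepsilon/4$. This proves \eqref{eq:oracle}.

Apply Lemma \ref{lem:uc} once more, to $|\clip\,h-f^*(x)|^2$. This gives $\Eh|\hat f-f^*|^2\le\Bias_{s,S}+\varepsilon/4+\tau$. Let $g\in\Hc$ be the approximant of the test map $\clip\,h$. Its uniform error and $\|g\|_\Hc/M$ are both at most $\varepsilon_1$. Jensen's inequality and Theorem \ref{thm:main}(c) give
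\[
n^{-1/2}\big\|\Pi_{\Nc(\theta_T)}(f^*(x_i))_{i\le n}\big\|\le\big(\Bias_{s,S}+\varepsilon/4+\tau\big)^{1/2}+2\varepsilon_1 .
\]
Squaring proves \eqref{eq:align}. The total failure probability is at most $2e^{-M}\le\varepsilon$. \qed

\appendix
\section{The bias term in the case studies (Proof of Corollary \ref{cor:cases})}
In each case we bound $\Bias_{s,S'}$ for some $S'$ polynomial in $K$, $S$ and $1/\varepsilon$. The corollary then follows from Theorem \ref{thm:ls}, after dividing $\varepsilon$ by a constant.

\smallskip
\noindent\textbf{Case (i).} Fix $\psi$ and $g$, and note that $|g|\le S^2$. Put $\omega=\varepsilon/(17S^4)$ and
\[
\widetilde\psi(t)=\psi(t)+\omega t+\mathrm{sign}(t)(|t|-S^2)_+ .
\]
This is an increasing $3$-Lipschitz bijection of $\R$. Its inverse is $1/\omega$-Lipschitz, and is bounded by $S^2+2$ on $[-1,1]$. So $F(x,u)=6(\widetilde\psi^{-1}(u)-g(x))$ is $(s,S')$-local, and $|F|\le15S^2$.

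Let $q=\widetilde\psi(g(x))$. Then $F\cdot(u-q)\ge2(u-q)^2$ and $|q-f^*|\le3$. Hence
\[
(u-f^*)^2-F\cdot(u-f^*)\le2(q-f^*)^2+15S^2|q-f^*|\le17S^2|q-f^*| .
\]
Since $|q-\psi(g)|\le\omega S^2$, the bias is at most $17S^2\,\E|f^*-\psi\circ g|+\varepsilon$.

\smallskip
\noindent\textbf{Case (ii).} Take $F=\nabla_u\mathcal E$. Optimality gives $\ip{F(x,f^*),u-f^*}\ge0$. Strong convexity then gives $\ip{F(x,u),u-f^*}\ge|u-f^*|^2$, so the bias is zero.

\smallskip
\noindent\textbf{Case (iii).} Let $\Omega(b)$ be the log-partition function and $\Omega^*$ its convex conjugate. Then $\nabla\Omega^*(f^*(x))=b(x)$. The Hessian of $\Omega$ is a covariance matrix with trace at most $K$, so $\Omega^*$ is $1/K$-strongly convex on $(-1,1)^K$.

The value $-\Omega^*(u)$ is the maximum of the entropy plus $\sum J_{ij}\E y_iy_j$ over distributions with mean $u$. On a tree, all consistent edge marginals are realizable. The largest entropy with these marginals is $\sum_{ij}H_{ij}-\sum_i(\deg i-1)H_i$, where $H_{ij}$ and $H_i$ are the marginal entropies \cite[Section 4.1]{WJ}. The maximization therefore splits over the edges, and
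\[
\Omega^*(u)=\sum_{ij}\Omega_{ij}^*(u_i,u_j)-\sum_i(\deg i-1)\,\Omega_i^*(u_i).
\]
Here $\Omega_{ij}^*$ and $\Omega_i^*$ are the conjugates for the two-spin and one-spin models. In particular $(\Omega_i^*)'=\mathrm{artanh}$.

Suppose $|u_i|,|u_j|\le1-\omega$. The gradient of $\Omega^*_{ij}$ is the pair of fields $(b_i,b_j)$ that produces these means. We have $|b_i-\mathrm{artanh}\,u_i|\le|J_{ij}|$, so $|b_i|\le\log(2S/\omega)$. In the two-spin model, each value of each spin has probability at least $\omega/2$. Conditioning on the other spin changes this by a factor of at most $e^{4|J_{ij}|}$. So all four configurations have probability at least $\omega^2/(4S^4)$, and the covariance is at least $\omega^2S^{-4}I$. Hence $\nabla\Omega_{ij}^*$ is $S^4/\omega^2$-Lipschitz on this square.

Put $u'=(1-\omega)u$ and $F(x,u)=2K(\nabla\Omega^*(u')-b(x))$. This map is $(s,S')$-local with $S'$ polynomial in $K$, $S$ and $1/\omega$. Its components are bounded by $F_{\max}=2K(2K\log(2S/\omega)+S^2)$. Strong convexity gives
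\[
\ip{F,u-f^*}\ge2|u'-f^*|^2-\omega KF_{\max}\ge|u-f^*|^2-2K\omega^2-\omega KF_{\max}.
\]
Taking $\omega$ to be a large fixed power of $\varepsilon/(KS)$ makes the bias at most $\varepsilon$. \qed

\section{Alignment before and after training (Proof of Theorem \ref{thm:sep})}
\noindent\textbf{After training.} Target (A) falls under case (i) with $\psi(t)=\min(t_+,1)$. So $\Bias_{2,S}\le d^{-3}$ for some $S$ polynomial in $d$.

For (B), let $\chi_j=x_j$ if $j\in I$, and $\chi_j=1$ otherwise. Take $F_j=2d^2(u_j-\chi_ju_{j-1})$ with $u_0=1$. This map is $(2,4d^2)$-local. Put $e=u-y$, $e_0=0$ and $\delta_j=e_j-\chi_je_{j-1}$. Since $\chi_j=\pm1$, we have
\[
\sum_je_j\delta_j=\tfrac12\sum_j\delta_j^2+\tfrac12e_d^2\qquad\text{and}\qquad|e|^2\le d^2\sum_j\delta_j^2 .
\]
Hence $\ip{F,e}\ge|e|^2$, and the bias is zero.

Apply Theorem \ref{thm:ls} with $s=2$, $\varepsilon=d^{-3}$ and equality in \eqref{eq:sizes} up to rounding. Then $\E|\hat f-y|^2\le2d^{-3}$ and $\|\Pi_{\Nc(\theta_T)}\mathbf y\|^2\le3nd^{-3}$. In both examples $\E|y|^2\ge1/d$. By Chernoff's bound, $\|\mathbf y\|^2\ge n/(2d)$ except with probability $e^{-n/(8d)}$. This proves the two claims about $\theta_T$.

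\smallskip
\noindent\textbf{Before training.} Fix an output coordinate $j$, and write $x^\Gamma=\prod_{i\in\Gamma}x_i$. In both examples the average of $y_j(x)y_j(x')$ over the target has the form $\sum_\Gamma p_\Gamma\,x^\Gamma x'^\Gamma$ with $p_\Gamma\ge0$. Let $\Lambda=\sum_\Gamma p_\Gamma$. Call $\Gamma$ heavy if $p_\Gamma>t\Lambda$, and let $\rho_j(t)\Lambda$ be the sum of $p_\Gamma$ over heavy sets. Let $\rho(t)$ be the average of $\rho_j(t)$ over $j$.
\begin{itemize}
\item In (A), $y=\prod_{i\in I}\frac{1+a_ix_i}2$. So $p_\Gamma=4^{-m}\,\mathbb P(\Gamma\subset I)$, $\Lambda=2^{-m}$ and $p_\Gamma/\Lambda\le(m/d)^{|\Gamma|}$. Hence
\[
\rho(t)\le\mathbb P\Big(\mathrm{Bin}(m,\tfrac12)\le\frac{\log(1/t)}{\log(d/m)}\Big).
\]
\item In (B), $y_j=x^{I\cap[j]}$. So $p_\Gamma=2^{-j}$ for $\Gamma\subset[j]$, and $\Lambda=1$. Hence $\rho(t)\le\log_2(1/t)/d$.
\end{itemize}

At $\theta_0$ all the $V_\ell$ vanish, so $\Jc\Jc^\top$ is the Kronecker product of an $n\times n$ matrix with $I_K$. Thus $\Pi_{\Ic(\theta_0)}=\Pi_0\otimes I_K$. The projection $\Pi_0$ does not depend on the target, and its rank is $r_0\le\lambda^{-C}\le n/d$.

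Given the inputs, split the $n\times n$ second-moment matrix of the $j$th labels into the contributions of heavy and other sets. The first part is positive semidefinite with trace $n\rho_j(t)\Lambda$. The second has diagonal entries at most $\Lambda$. By orthonormality of the monomials, its other entries have mean square at most $t\Lambda^2$. Its expected operator norm is therefore at most $\Lambda(1+n\sqrt t)$. Taking $t=n^{-2}$ gives
\[
\frac{\E\|\Pi_{\Ic(\theta_0)}\mathbf y\|^2}{\E\|\mathbf y\|^2}\le\rho(n^{-2})+\frac{2r_0}{n}\le\frac{(\log d)^{O(1)}}{d},
\]
because $n$ is polynomial in $d$.

\smallskip
\noindent\textbf{Fixed features.} The $p_\Gamma$ are the eigenvalues of the second-moment operator of $y_j$ on $L^2(\{\pm1\}^d)$. So the span of $r$ fixed functions captures on average at most a fraction $\rho(t)+rt$ of $\E|y|^2$. Take $t=(m/d)^{m/4}$ in (A) and $t=2^{-d/4}$ in (B). Then $\rho(t)\le1/4$ for large $d$, and capturing half of the energy requires $r\ge1/(4t)$. \qed

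\end{document}
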